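# ON THE CONVERGENCE OF SOR AND JOR TYPE METHODS FOR SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient matrices include all positive semidefinite matrices, symmetric or not, and all P-matrices. We prove that SOR and JOR, equipped with one auxiliary vector and with small weights that decrease geometrically from one variable to the next, solve every feasible linear complementarity problem with a sufficient matrix. The weights depend only on the matrix. The whole sequence converges linearly, whether or not the solutions are isolated or nondegenerate, and its length is at most a constant times the initial distance to the solution set. On infeasible problems, the JOR and cyclic SOR versions with constant, sufficiently small weights of this kind approach a ray at a linear rate. A $3\times3$ example shows that JOR with fixed weights cannot do without the auxiliary vector. The constants are exponential in the dimension.

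Running title: **Relaxation Methods for Sufficient LCP.**

## 1. Introduction

This paper is about relaxation methods for the linear complementarity problem (LCP)

$$z\ge 0,\qquad Mz+b\ge 0,\qquad z^t(Mz+b)=0, \tag{1}$$

where $M$ is a real $n\times n$ matrix. Problem (1) is *feasible* if its two inequalities can be satisfied.

When $M$ is symmetric positive semidefinite with positive diagonal and (1) is solvable, De Pierro and Iusem [6] proved that the entire SOR and JOR sequences converge, even if there is a continuum of solutions. They also obtained a linear rate at nondegenerate limits. Luo and Tseng [13, 14] treated general regular splittings and removed the nondegeneracy assumption. Two features of the symmetric problem drive the argument of [6]:

(i) problem (1) expresses optimality in a convex program;

(ii) the steps are summable, $\sum_k\|z^{k+1}-z^k\|<\infty$.

We show that (ii) can be obtained without (i). Our setting is the class of *sufficient* matrices of Cottle, Pang and Venkateswaran [5]. For these, as in the symmetric convex case, every feasible problem has a nonempty convex solution set.

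The standard algorithms for the whole class use pivots [7] or Newton steps [11, 15]. The classical theorems on nonsymmetric splittings rest on contraction or order properties, for instance those of H-matrices; see [1], [4, Chapter 5] and the recent survey [12]. There are also linearly convergent extragradient and splitting methods for positive semidefinite matrices [19], and projection methods for P-matrices that work on a feasibility reformulation [2]. We know of no SOR or JOR type method that had been shown to converge for all sufficient matrices.

Our main result, Theorem 3.3, provides such methods. They perform the updates

$$z_i\leftarrow\max\{0,\;z_i-h_i\,[(Mz+b)_i+z_i-y_i]\},\qquad y_i\leftarrow y_i+h_{n+i}\,(z_i-y_i) \tag{2}$$

sequentially or in parallel, for example with $h_i=\varepsilon^i$ and $\varepsilon$ small in terms of $M$. For every feasible problem the sequence converges linearly to a solution. A parallel version with slowly vanishing weights needs no information about $M$, at the cost of a slightly sublinear rate. For infeasible problems, the stationary versions drift along a ray.

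The vector $y$ is unnecessary for a subclass containing Ingleton's adequate matrices [10]. Section 4 shows that JOR with fixed weights cannot dispense with it in general. The results are qualitative: the weights are very small, and for symmetric matrices the classical theorems allow far larger steps.

Stabilizing a system by widely separated adjustment speeds goes back to Fisher and Fuller [9] and McFadden [16], who assume nonvanishing leading principal minors. The fast variables then settle at a definite rate before the slow ones move appreciably. This is false for singular problems, where the fast variables can drift for an arbitrarily long time, depending on $b$ and $z^0$. We therefore estimate the distance travelled by each variable instead of its rate of convergence, and we make the estimate uniform under diagonal regularization of $M$. The term $z-y$ in (2) comes from the proximal point method [18].

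## 2. Anchored Problems and Algorithms

We write $\|\cdot\|$ for the 1-norm and its operator norm, and measure distances in this norm. The Euclidean norm is $\|\cdot\|_2$. The submatrix of $M$ with rows in $J$ and columns in $K$ is $M_{JK}$. A P-matrix is a matrix whose principal minors are all positive.

**Definition 2.1.** $M$ is *column sufficient* if the inequalities $x_i(Mx)_i\le0$ $(i=1,\dots,n)$ imply that all these products vanish. It is *sufficient* if $M$ and $M^t$ are column sufficient.

**Definition 2.2.** A sufficient matrix $M$ is *admissible* if, for every nonempty index set $J$ and every $j>\max J$, the column $M_{Jj}$ lies in the column space of $M_{JJ}$ and the row $M_{jJ}$ lies in its row space.

A matrix is *adequate* if the inequalities $x_i(Mx)_i\le 0$ imply $Mx=0$, and likewise for $M^t$. Adequate matrices are admissible, because $M_{JJ}x_J=0$ then forces $M_{jJ}x_J=0$, and similarly for the transpose. They include the P-matrices and the symmetric positive semidefinite matrices. A nonzero skew-symmetric matrix is sufficient but not admissible.

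With (1) we associate the *anchored problem*. This is the LCP in the $2n$ variables $(z_1,\dots,z_n,y_1,\dots,y_n)$, in this order, with data

$$\widehat M=\begin{pmatrix}M+I&-I\\-I&I\end{pmatrix},\qquad \widehat b=\begin{pmatrix}b\\0\end{pmatrix}. \tag{3}$$

**Proposition 2.1.** The solutions of the anchored problem are the pairs $(z,z)$ with $z$ a solution of (1). If $M$ is sufficient, then $\widehat M$ is admissible.

**Proof.** The conditions $y\ge z\ge0$ and $y_i(y_i-z_i)=0$ force $y=z$. This gives the first claim.

Let $\xi=(x,y)$ satisfy $\xi_l(\widehat M\xi)_l\le0$ for all $l$. Adding the inequalities with indices $i$ and $n+i$ gives

$$x_i(Mx)_i+(x_i-y_i)^2\le0. \tag{4}$$

Column sufficiency of $M$ gives $x_i(Mx)_i=0$ for all $i$, and hence $x=y$. So $\widehat M\xi=(Mx,0)$, and $\widehat M$ is column sufficient.

Now let $\xi\ne0$ be supported in $J$, with $\widehat M_{JJ}\xi_J=0$. Then (4) applies, so $x=y\neq 0$ and $\max J>n$. Hence $(\widehat M\xi)_j=0$ for $j>\max J$. Thus $\widehat M_{jJ}$ annihilates the kernel of $\widehat M_{JJ}$ and lies in its row space.

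The same arguments apply to $\widehat M^t$, which is obtained from $M^t$ by (3). □

### The Algorithms

It will be useful to replace the orthant by a box $X=X_1\times\dots\times X_n$, where the $X_i$ are nonempty closed intervals, possibly unbounded. Let $\pi$ be the componentwise projection onto $X$, with components $\pi_i$. *Problem $(M,b,X)$* asks for a zero of the residual

$$r(z)=z-\pi(z-Mz-b). \tag{5}$$

For $X=\mathbb R^n_+$ this is (1). All our algorithms start at some $z^0\in X$ and have the form

$$z_i^{k+1}=\pi_i\big(z_i^k-h_i^k(Mz^k+b)_i\big),\qquad h_i^k\ge0,\quad i=1,\dots,n. \tag{6}$$

**Definition 2.3.** The parameters $h_i^k$ are *$\varepsilon$-graded* if the steps can be divided into consecutive finite blocks, called *rounds*, such that the sums $H_i$ of the $h_i^k$ over any one round satisfy

$$H_1\le\varepsilon,\qquad H_{i+1}\le\varepsilon H_i\quad(1\le i<n). \tag{7}$$

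We write $H_i^p$ for the sum over round $p$.

In the two algorithms below, $\varepsilon\in(0,1)$, $a\in(0,1]$, and the relaxation parameters $\alpha_k\in[a,1]$ are arbitrary.

**The Sequential Algorithm (SA).** Let $i(k)$ be an almost cyclic control: every $C$ consecutive terms contain all the indices. Put

$$h_i^k=\alpha_k\lambda_i\ \text{ if } i=i(k),\qquad h_i^k=0\ \text{ otherwise},\qquad \lambda_i=(a\varepsilon/C)^i. \tag{8}$$

Rounds of $C$ steps satisfy $a\lambda_i\le H_i\le C\lambda_i$, and hence (7).

**The Parallel Algorithm (PA).** Put

$$h_i^k=\alpha_k\lambda_i,\qquad\lambda_i=\varepsilon^i. \tag{9}$$

Here each step is a round.

The grading can also be placed entirely in the control. If $M$ has positive diagonal, ordinary SOR uses $h^k_{i(k)}=\alpha/m_{i(k),i(k)}$. This is $\varepsilon$-graded for any periodic control that visits $i$ exactly $N^{n-i}$ times per period, provided that $N$ is large and then $\alpha$ is small.

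The *anchored* SA and PA are SA and PA applied to (3) on $\mathbb R^{2n}_+$. They perform the updates (2), since $y$ stays nonnegative when $h_{n+i}\le1$.

## 3. Convergence Results

We use the following known facts.

1) Let $M$ be sufficient.

 (a) Its principal minors are nonnegative [5].

 (b) The solution set of (1) is convex, and it is nonempty if (1) is feasible [5].

 (c) By [20], there is $\kappa\ge0$ such that
$$x^tMx+4\kappa\sum_i\max\{0,x_i(Mx)_i\}\ge0\quad\text{for all }x. \tag{10}$$

2) If $A$ is a P-matrix, problem $(A,c,X)$ has exactly one solution for every $c$ and every box $X$ [8, Section 3.5].

3) For given $M$ and $X$ there is $\omega>0$ with the following property. If $(M,b,X)$ has a nonempty solution set $S$, then $\operatorname{dist}(z,S)\le\omega\|r(z)\|$ whenever $\|r(z)\|$ is below a positive threshold, which may depend on $b$. This is Robinson's upper Lipschitz theorem [17], applied to the polyhedral multifunction $(b,\rho)\mapsto\{z:r(z)=\rho\}$.

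Until Theorem 3.3, $M$ is admissible. Let $\mu=\max\{1,\max_{i,j}|m_{ij}|\}$. Let $\chi$ be the least number, not smaller than 1, that bounds in absolute value all entries of

$$M_{JJ}^{-1}M_{Jj}\quad\text{and}\quad M_{jJ}M_{JJ}^{-1}\qquad(M_{JJ}\text{ nonsingular},\ j>\max J).$$

Define

$$\sigma=(n+1)\mu\chi,\qquad\theta=5\chi,\qquad\varepsilon_M=\frac1{100\chi\sigma},\qquad\Gamma_M=\theta^n. \tag{11}$$

We first study the matrices

$$A=M+\operatorname{diag}(e_1,\dots,e_n),\qquad 0<e_i\le1. \tag{12}$$

No constant below depends on the $e_i$. The first proof uses a familiar averaging of Cramer quotients; compare [3].

**Proposition 3.1.** $A$ is a P-matrix. For $j>\max J$, all entries of $A_{JJ}^{-1}A_{Jj}$ and $A_{jJ}A_{JJ}^{-1}$ are bounded in absolute value by $\chi$.

**Proof.** For $K\subset J$ put $p_K=\prod_{i\in J\setminus K}e_i$, and let the empty determinant be 1. By 1(a),

$$\det A_{JJ}=\sum_{K\subset J}p_K\det M_{KK}>0. \tag{13}$$

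By Cramer's rule and the same expansion, entry $l$ of $A_{JJ}^{-1}A_{Jj}$ equals

$$\frac1{\det A_{JJ}}\sum_{K:\ l\in K\subset J}p_K\,D_K,$$

where $D_K$ is the determinant of $M_{KK}$ with column $l$ replaced by $M_{Kj}$.

If $M_{KK}$ is nonsingular, then $|D_K|\le\chi\det M_{KK}$. If it is singular, admissibility places all the columns in a proper subspace, so $D_K=0$. Comparison with (13) proves the bound. The rows are treated by transposition. □

Fix a vector $c$ and a box $X$. In Propositions 3.2–3.4, $w(z)=Az+c$, and the residual $r$ and iteration (6) refer to $(A,c,X)$.

For $0\le i\le n$, let $R^i(z)$ be the vector $x$ such that

$$r_l(x)=0\quad(l\le i),\qquad x_j=z_j\quad(j>i).$$

It exists and is unique by fact 2. It does not depend on $z_1,\dots,z_i$.

**Proposition 3.2.** For $1\le i\le n$:

(a) $|R^i_i(z)-R^i_i(z')|\le\chi\sum_{j>i}|z_j-z'_j|$;

(b) as a function of $z_i$, $w_i(R^{i-1}(z))$ is increasing and $\sigma$-Lipschitz;

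(c) $|w_i(z)-w_i(R^{i-1}(z))|\le\sigma\sum_{l<i}|r_l(z)|$.

**Proof.** For $x=R^i(z)$ there is a set $J\subset\{1,\dots,i\}$ such that $w_J(x)=0$ and the remaining $x_l$, $l\le i$, are endpoints of their intervals. With $J'$ the complement of $J$ in $\{1,\dots,n\}$,

$$x_J=-A_{JJ}^{-1}(c_J+A_{JJ'}x_{J'}). \tag{14}$$

Each choice of $J$ and of endpoints gives the solution on a closed polyhedron of pairs $(z,c)$, and these finitely many polyhedra cover the space. So $R^i$ is continuous and piecewise affine in $(z,c)$, and it suffices to bound the coefficients of its pieces.

Part (a) now follows from Proposition 3.1. The slopes in (b) are the Schur complements $a_{ii}-A_{iJ}A_{JJ}^{-1}A_{Ji}$ with $J\subset\{1,\dots,i-1\}$. They are positive because $A$ is a P-matrix, and they are at most $\mu+1+(n-1)\mu\chi\le\sigma$.

For (c), put $\rho_l=r_l(z)$ for $l<i$ and $\rho_l=0$ otherwise. For $l<i$ we have $z_l-\rho_l=\pi_l(z_l-w_l(z))$. Hence $z-\rho$ is the vector $R^{i-1}(z)$ that corresponds to the data $c'=c+(A-I)\rho$. Moreover,

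$$\sum_{l<i}|c'_l-c_l|\le n\mu\|\rho\|.$$

By (14) and Proposition 3.1, $(AR^{i-1}(z))_i$ is $\chi$-Lipschitz in each of $c_1,\dots,c_{i-1}$, and it is independent of the other entries of $c$. Therefore

$$|(Az)_i-(AR^{i-1}(z))_i|\le|(A\rho)_i|+n\mu\chi\|\rho\|\le\sigma\|\rho\|.\qquad□$$

Let

$$d_i(z)=|z_i-R^i_i(z)|,\qquad W(z)=\sum_{i=1}^n\theta^{i-1}d_i(z). \tag{15}$$

The function $W$ will replace the objective function of the symmetric theory.

**Proposition 3.3.** Let $z^+$ result from $z\in X$ by one step of (6), with $0\le h_i\le1/\sigma$ for all $i$. Then

$$d_i(z^+)\le d_i(z)-|z_i^+-z_i|+\chi\sum_{j>i}|z_j^+-z_j|+2\sigma h_i\sum_{l<i}|r_l(z)|. \tag{16}$$

**Proof.** Keep $z_{i+1},\dots,z_n$ fixed, and let $\varphi(s)$ be the value of $w_i(R^{i-1}(z))$ when $z_i=s$. By Proposition 3.2(b), the map $G(s)=\pi_i(s-h_i\varphi(s))$ is nondecreasing and nonexpansive.

Put $s^*=R_i^i(z)$. By uniqueness, $R^{i-1}(R^i(z))=R^i(z)$, so $G(s^*)=s^*$. Consequently $G(z_i)$ lies between $z_i$ and $s^*$, that is,

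$$|G(z_i)-z_i|+|G(z_i)-s^*|=d_i(z).$$

Proposition 3.2(c) gives $|z_i^+-G(z_i)|\le\sigma h_i\sum_{l<i}|r_l(z)|$. Hence

$$|z_i^+-z_i|+|z_i^+-s^*|\le d_i(z)+2\sigma h_i\sum_{l<i}|r_l(z)|.$$

Finally, bound $|R_i^i(z^+)-s^*|$ by Proposition 3.2(a). □

**Proposition 3.4.** Suppose that a round satisfying (7) with $\varepsilon=\varepsilon_M$ leads from $z\in X$ to $z'$. Let $V$ be the sum of $\|z^{k+1}-z^k\|$ over the round. Then

$$W(z')\le W(z)-V/2. \tag{17}$$

**Proof.** Let $V_i$ be the sum of $|z_i^{k+1}-z_i^k|$ over the round, so that $V=\sum_iV_i$.

Let $\delta\in[0,\infty]$ be the distance from $z_l^k$ to the end of $X_l$ in the direction of $-w_l(z^k)$. Since $h_l^k\le1$,

$$|z_l^{k+1}-z_l^k|=\min\{h_l^k|w_l(z^k)|,\delta\}\ge h_l^k|r_l(z^k)|.$$

Any increment of $r_l$ is a convex combination of the increments of $z_l$ and $w_l$, so $r_l$ is $\sigma$-Lipschitz. It follows that every iterate $x$ of the round satisfies

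$$H_l|r_l(x)|\le V_l+\sigma H_lV. \tag{18}$$

For $i>l$, (7) then gives $H_i|r_l(x)|\le\varepsilon^{i-l}V_l+\sigma\varepsilon^iV$. Summing (16) over the round, we get

$$d_i(z')-d_i(z)\le-V_i+\chi\sum_{j>i}V_j+2\sigma\sum_{l<i}\varepsilon^{i-l}V_l+2\sigma^2(i-1)\varepsilon^iV.$$

Multiply by $\theta^{i-1}$ and add. Put $U=\sum_i\theta^{i-1}V_i\ge V$ and $q=\theta\varepsilon=1/(20\sigma)\le1/40$. The result is

$$W(z')-W(z)\le\Big(-1+\frac{\chi}{\theta-1}+\frac{2\sigma q}{1-q}+\frac{2\sigma^2\varepsilon q}{(1-q)^2}\Big)U.$$

The three fractions are at most $1/4$, $1/9$ and $1/100$ respectively, and (17) follows. □

We now return to the matrix $M$.

**Theorem 3.1.** Let $M$ be admissible, and suppose that $(M,b,X)$ has a nonempty solution set $S$. Let $\{z^k\}$ be generated by (6) with $\varepsilon_M$-graded parameters. Then

$$\sum_{k\ge0}\|z^{k+1}-z^k\|\le\Gamma_M\operatorname{dist}(z^0,S), \tag{19}$$

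so $z^k$ converges to a point $z^*$. If $\sum_pH_n^p=\infty$, then $z^*\in S$ and

$$\|z^k-z^*\|\le C_0\exp\Big(-\gamma\sum_{s<p}H_n^s\Big)\quad\text{for }k\text{ in round }p. \tag{20}$$

Here $C_0$ depends on the sequence, while $\gamma>0$ depends only on $M$ and $X$. In particular, SA and PA with $\varepsilon\le\varepsilon_M$ converge linearly to a solution.

**Proof.** Take $\bar z\in S$ and $\tau\in(0,1]$. Put $A=M+\tau I$ and $c=b-\tau\bar z$. Then $\bar z$ solves $(A,c,X)$, so $R^i(\bar z)=\bar z$ for all $i$. Proposition 3.2(a) gives $d_i(z^0)\le\chi\|z^0-\bar z\|$, and therefore

$$W(z^0)\le\tfrac14\Gamma_M\|z^0-\bar z\|.$$

Run (6) for $(A,c,X)$ from $z^0$ with the given parameters. By Proposition 3.4, the first $p$ rounds have total length at most $2W(z^0)\le\Gamma_M\|z^0-\bar z\|$. As $\tau\to0$, these finitely many iterates tend to those for $(M,b,X)$, which therefore obey the same bound. Letting $p\to\infty$ and minimizing over $\bar z$ proves (19).

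Let $x^p$ be the first iterate of round $p$, and let $T_p$ be the length of the sequence from $x^p$ onward. The derivation of (18) is also valid with $M$ in place of $A$. Adding (18) over $l$, and using $H_n\le H_l$ and $\sigma\sum_lH_l\le1$, we get

$$H_n^p\,\|r(x^p)\|\le2(T_p-T_{p+1}). \tag{21}$$

The right side is summable and $r(x^p)\to r(z^*)$. So $\sum_pH_n^p=\infty$ forces $r(z^*)=0$.

For large $p$, fact 3 and (19), applied from $x^p$, give $T_p\le\Gamma_M\omega\|r(x^p)\|$. With (21) this yields

$$T_{p+1}\le(1-\gamma H_n^p)\,T_p,\qquad\gamma=\frac1{2\Gamma_M\omega}.$$

Since $\|z^k-z^*\|\le T_p$ in round $p$, (20) follows. For SA and PA the rounds have a fixed number of steps and $H_n^p\ge a\lambda_n$, so the rate is linear. □

We next drop the assumption of solvability, for stationary iterations on $X=\mathbb R^n_+$. Let $\Lambda=\operatorname{diag}(\lambda_i)$, with $\lambda_1\le\varepsilon_M$ and $0<\lambda_{i+1}\le\varepsilon_M\lambda_i$. Consider

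$$z^{k+1}=\pi\Big(z^k-\Lambda\big[Mz^k+b+L(z^{k+1}-z^k)\big]\Big). \tag{22}$$

Either $L=0$, which gives JOR, or $L$ is the strictly lower triangular part of $M$, which gives cyclic SOR with $k$ counting sweeps. With $\kappa$ from (10), put $\eta=\Gamma_M(1+4\kappa)\lambda_1$ and assume

$$\eta\,\max\{\|L\|,\|L\|_2\}\le1/4. \tag{23}$$

This is no restriction for JOR. For SOR it bounds $\lambda_1$ in terms of $M$ only. Let $B=\Lambda^{-1}+L$.

**Proposition 3.5.** Under these assumptions, $z^k/k$ converges for every $b$ and every $z^0\ge0$.

**Proof.** Put $\zeta^k=z^k/k$ and $A_\tau=M+\tau\Lambda^{-1}$. Dividing (22) by $k+1$ gives, with $\tau=1/k$,

$$\zeta^{k+1}=\pi\Big(\zeta^k-\tfrac{k}{k+1}\Lambda\big[A_\tau\zeta^k+\tau(b+L\zeta^{k+1})+L(\zeta^{k+1}-\zeta^k)\big]\Big). \tag{24}$$

This is one graded round for the matrix $A_\tau$ and the vector $c=\tau(b+L\zeta^{k+1})$. For $0<\tau\le\lambda_n$ the matrix $A_\tau$ has the form (12). Let $W_{\tau,\beta}$ denote the function (15) for the data $A_\tau$ and $c=\tau\beta$. For these data, (14) reads

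$$R^i_J(x)=-\tau(A_\tau)_{JJ}^{-1}\beta_J-\sum_{j>i}(A_\tau)_{JJ}^{-1}M_{Jj}\,x_j. \tag{25}$$

*Dependence on $\beta$.* We use a standard estimate from interior point theory [11, 15]. The matrix $N=\tau^{-1}\Lambda_{JJ}^{1/2}M_{JJ}\Lambda_{JJ}^{1/2}$ satisfies (10) with the same $\kappa$. If $x+Nx=f$, then $x_l(Nx)_l\le f_l^2/4$, so $x^tNx\ge-\kappa\|f\|_2^2$ and $\|x\|_2^2\le(1+2\kappa)\|f\|_2^2$. Hence the entries of

$$\tau(A_\tau)_{JJ}^{-1}=\Lambda_{JJ}^{1/2}(I+N)^{-1}\Lambda_{JJ}^{1/2}$$

are bounded by $(1+4\kappa)\lambda_1$. By (25), $W_{\tau,\beta}(x)$ is $\eta$-Lipschitz in $\beta$.

Define

$$\Phi_\tau(x)=1+\eta\|b\|+W_{\tau,\,b+Lx}(x).$$

Proposition 3.4, (23) and (24) give, for large $k$,

$$\Phi_{1/k}(\zeta^{k+1})\le\Phi_{1/k}(\zeta^k)-\tfrac14\|\zeta^{k+1}-\zeta^k\|. \tag{26}$$

By Proposition 3.2(a), $d_i(x)\ge|x_i|-\chi\sum_{j>i}|x_j|-d_i(0)$. Hence $W_{\tau,\beta}(x)\ge\frac34\|x\|-W_{\tau,\beta}(0)$. Also $W_{\tau,\beta}(0)\le\eta\|\beta\|$, because $W_{\tau,0}(0)=0$. Therefore

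$$\Phi_\tau(x)\ge1+\tfrac12\|x\|. \tag{27}$$

*Dependence on $\tau$.* The coefficients of $\beta$ and $x$ in (25) are rational functions of $\tau$. They are bounded on $(0,\lambda_n]$, by the estimate above and Proposition 3.1. So they have no pole in $[0,\lambda_n]$, and their derivatives are bounded there.

For fixed $x$ and $\beta$, the values of $\tau$ at which a given $J$ yields $R^i(x)$ are described by finitely many weak inequalities between rational functions. They form finitely many relatively closed intervals or points. It follows, using (27), that there is a constant $C_1$ such that

$$|\Phi_{\tau'}(x)-\Phi_\tau(x)|\le C_1|\tau'-\tau|\,\Phi_\tau(x)$$

for all $x$ and all $\tau,\tau'\in(0,\lambda_n]$. Combined with (26), this gives

$$\Phi_{1/(k+1)}(\zeta^{k+1})\le\Big(1+\frac{C_1}{k^2}\Big)\Phi_{1/k}(\zeta^k)-\tfrac14\|\zeta^{k+1}-\zeta^k\|.$$

Thus $\Phi_{1/k}(\zeta^k)$ is bounded, and summation shows that $\sum_k\|\zeta^{k+1}-\zeta^k\|<\infty$. □

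**Theorem 3.2.** Let $M$ be admissible, and let $\Lambda$ and $L$ be as specified for (22), with (23) satisfied. For every $b$ there is a vector $v\ge0$, independent of $z^0$, such that $z^k-kv$ converges linearly. If $u$ is its limit, then for all large $s$ the point $u+sv$ solves (1) with $b$ replaced by $b+Bv$. Moreover, $v=0$ if and only if (1) is feasible.

**Proof.** Let $v=\lim z^k/k$. Passing to the limit in (24) gives $v=\pi(v-\Lambda Mv)$. So $v\ge0$, $Mv\ge0$ and $v_i(Mv)_i=0$ for all $i$. Define a box $Y$ by

$$Y_i=\mathbb R\ \text{ if }v_i>0,\qquad Y_i=\{0\}\ \text{ if }(Mv)_i>0,\qquad Y_i=\mathbb R_+\ \text{ otherwise}.$$

The argument of $\pi$ in (22) is $k(v-\Lambda Mv)+o(k)$. For large $k$, the coordinates with $v_i>0$ are therefore never truncated, and those with $(Mv)_i>0$ are zero. Substitution shows that $u^k=z^k-kv$ eventually lies in $Y$ and obeys the same iteration for problem $(M,b',Y)$, where $b'=b+Bv$.

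We claim that this problem is solvable. Let $Y^*$ be the dual cone of $Y$. For large $k$, the iteration gives

$$Mu^k+b'+B(u^{k+1}-u^k)\in Y^*.$$

Average these inclusions over $k$ and use $u^k=o(k)$. This shows that $b'$ lies in the closure of $Y^*-MY$. That cone is polyhedral, hence closed, so some $x\in Y$ satisfies $Mx+b'\in Y^*$.

Let $Q$ have as columns the $i$-th unit vector for each $i$ with $Y_i\ne\{0\}$, and also its negative when $Y_i=\mathbb R$. Then $Y=\{Q\xi:\xi\ge0\}$, and the LCP with data $Q^tMQ$ and $Q^tb'$ is feasible.

The matrix $Q^tMQ$ is sufficient. Indeed, for $x=Q\xi$, each $x_i(Mx)_i$ is the sum of the products $\xi_l(Q^tMQ\xi)_l$ over the columns $l$ belonging to $i$. If all those products are nonpositive, column sufficiency of $M$ makes them all zero. The same holds for the transpose. By 1(b), this LCP has a solution $\xi$, and $Q\xi$ solves $(M,b',Y)$. (If $Y=\{0\}$, the claim is trivial.)

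By Theorem 3.1, $u^k$ converges linearly to a solution $u$ of $(M,b',Y)$. Checking the three kinds of coordinates shows that $u+sv$ solves (1) with vector $b'$ for large $s$. In particular, $v=0$ implies feasibility. Conversely, feasibility implies $v=0$, by 1(b) and Theorem 3.1.

Finally, suppose that another starting point gives $\bar u$ and $\bar v$. Put $g=v-\bar v$ and $x=u-\bar u+sg$. For large $s$, complementarity gives $x_i(Mx)_i\le-x_i(Bg)_i$ for all $i$. Insert this in (10), divide by $s$, and let $s\to\infty$. We obtain

$$\big(\lambda_1^{-1}-\|L\|_2\big)\|g\|_2^2\le g^tBg\le4\kappa\sum_i\max\{0,-g_i(Bg)_i\}\le4\kappa\|L\|_2\|g\|_2^2.$$

By (23), $g=0$. □

We can now state the main result.

**Theorem 3.3.** Let $M$ be any sufficient matrix, and let $\widehat\varepsilon$ and $\widehat\Gamma$ be the constants (11) of $\widehat M$. Start the anchored iteration (2) at any $z^0=y^0\ge0$.

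(a) If (1) is feasible, with solution set $S$, then the anchored SA and PA with $\varepsilon\le\widehat\varepsilon$ converge linearly to a pair $(z^*,z^*)$ with $z^*\in S$, and

$$\sum_k\|z^{k+1}-z^k\|\le2\widehat\Gamma\operatorname{dist}(z^0,S).$$

(b) If (1) is feasible, then the parallel anchored iteration with the parameters

$$h_i^k=(\ln(k+3))^{-i},\qquad i=1,\dots,2n,$$

which do not depend on $M$ or $b$, also converges to such a pair. The error is $O\big(\exp(-\gamma k/(\ln(k+3))^{2n})\big)$, where $\gamma>0$ depends only on $M$.

(c) Suppose that (1) is infeasible and $\alpha_k\equiv1$. For the anchored PA with $\varepsilon\le\widehat\varepsilon$, there is a nonzero $v\ge0$, independent of $z^0$, such that $z^k-kv$ and $y^k-kv$ converge linearly. The same holds for the anchored SA in the cyclic order $1,\dots,2n$, with $k$ counting sweeps, if $\varepsilon$ is below a threshold depending only on $M$.

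**Proof.** By Proposition 2.1, $\widehat M$ is admissible. By that proposition and 1(b), feasibility and solvability of (1) and of the anchored problem are all equivalent.

Part (a) is Theorem 3.1, since the distance from $(z^0,z^0)$ to the anchored solution set is $2\operatorname{dist}(z^0,S)$.

In (b), the parameters are $\widehat\varepsilon$-graded from some step onward, with one step per round. Also $\sum_{j<k}h_{2n}^j\ge k/(\ln(k+3))^{2n}$. Apply Theorem 3.1 from that step.

Part (c) is Theorem 3.2. Its drift vector $\widehat v$ satisfies $\widehat v_l(\widehat M\widehat v)_l=0$ for all $l$, so it has the form $(v,v)$ by (4). □

## 4. Remarks on the Hypotheses

**Example 4.1 (sufficiency alone is not enough without anchoring).** Let

$$M=\begin{pmatrix}2&4&1\\1&2&4\\4&1&2\end{pmatrix},\qquad \mathbf 1=(1,1,1)^t,\qquad b=-7\cdot\mathbf 1.$$

The principal minors of order two vanish, and all the others are positive.

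Suppose that $x_i(Mx)_i\le0$ for all $i$, with strict inequality for $i=l$. Let $J$ be the support of $x$, and put $e_i=-(Mx)_i/x_i\ge0$ for $i\in J$. Then $M_{JJ}+\operatorname{diag}(e_i)$ is singular. But by the expansion (13), its determinant is at least $\det M_{JJ}+e_l\det M_{J\setminus l,J\setminus l}$, which is positive. The same argument applies to $M^t$, so $M$ is sufficient. The solution $\mathbf 1$ is isolated, hence unique by 1(b).

Let $\Lambda$ be any positive diagonal matrix, and consider JOR, $z^{k+1}=\pi(z^k-\Lambda(Mz^k+b))$. The characteristic polynomial of $\Lambda M$ is $t^3-c_1t^2-c_3$ with $c_1,c_3>0$. It has one real root $\rho>c_1$, which is the Perron root. The other two roots have real part $(c_1-\rho)/2<0$. So $I-\Lambda M$ has two eigenvalues outside the unit disc. The solution is unstable, and no bound of the form (19) holds, whatever the weights.

For small weights, namely when $\rho<1$, convergence itself fails. Put $\delta^k=z^k-\mathbf 1$, so that $\delta^{k+1}=\max\{-\mathbf 1,(I-\Lambda M)\delta^k\}$. If $z^k$ converges, its limit is $\mathbf 1$ and this recursion is eventually linear. Then $\delta^k$ is eventually a multiple of the positive Perron vector. Since $(I-\Lambda M)^{-1}\ge0$, the inequality $\delta^{k+1}\ge0$ implies $\delta^k\ge0$, and $\delta^{k+1}\le0$ implies $\delta^k\le0$. Hence JOR fails to converge whenever $\delta^0$ has entries of both signs.

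**Example 4.2 (Theorem 3.1 needs exponentially spread weights).** Let $M$ have entries $1$ on and above the diagonal and $-17$ below it. Its principal minors of order $j$ equal $18^{j-1}$, so it is admissible.

Given a set $J$ of three indices, choose $b$ so that the solution is nondegenerate with support $J$. If JOR with fixed weights $\Lambda$ satisfies a bound of the form (19), then $\Lambda_{JJ}M_{JJ}$ has no eigenvalue with negative real part. By the Routh–Hurwitz criterion, this requires

$$\Big(\sum_{i\in J}\lambda_i\Big)\Big(\sum_{i\in J}\lambda_i^{-1}\Big)\ge18.$$

So if the weights work for every $b$, the largest of any three is at least twice the smallest. Therefore $\max_i\lambda_i/\min_i\lambda_i\ge2^{\lfloor(n-1)/2\rfloor}$.

**Example 4.3 (nonnegative principal minors are not enough).** Let $M=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$ and $b=0$. The solutions of (1) are the nonnegative vectors with $z_2=0$. From $z^0=y^0=(0,1)^t$, iteration (2) keeps $z_2=y_2=1$ for every choice of parameters. So Theorem 3.3 does not extend to all matrices with nonnegative principal minors, even for solvable problems.
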